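# GLOBAL FAIRNESS IS A SQUARED DISTANCE: CERTIFYING SCORE FUNCTIONS ACROSS MANY GROUPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The global fairness gap of a score function is the disparity between two groups, averaged over acceptance rates. With many groups, one would like to audit a few pairs and draw conclusions about the rest. For the Kolmogorov–Smirnov and Wasserstein-1 measures, the triangle inequality permits this. The global fairness gap is not within any constant factor of a metric, because each pair of groups induces its own weighting of thresholds. We prove that its *square root* is a metric. More generally, the $(p+1)$-th root of $\int|F-G|^p\,dG$ is a metric on continuous distributions for every $p>0$, and no larger power is. In particular, the cube root of the Cramér–von Mises discrepancy is a metric. We determine all attainable triples of gaps and the exact guarantee that an audit provides for an unaudited pair. We then show that average gaps obey a stronger law. For every audit design, the worst-case ratio of the average gap over all pairs to the average audited gap equals the inverse spectral gap of the design, up to a universal constant. Thus $O(k)$ fixed comparisons certify the average gap among $k$ groups within a constant factor, which is impossible for the Kolmogorov–Smirnov measure on bounded-degree regular designs.

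## 1 INTRODUCTION

A score function is often trained before its acceptance rate is chosen. Anonymous (2027) therefore measures its unfairness by the *global fairness gap*, the demographic parity gap averaged uniformly over acceptance rates, and proposes it as an alternative to the Kolmogorov–Smirnov (KS) distance (Vogel et al., 2021) and the Wasserstein-1 distance (Jiang et al., 2020). The same quantity is the standardized independence bias of Becker et al. (2024), who relate it to ROC curves. Its empirical version is the $L^1$ Cramér–von Mises statistic of Schmid & Trede (1995).

We ask whether this form of fairness is transitive. Suppose a score is nearly fair between groups A and B, and between groups B and C. How fair must it be between A and C? More generally, what does an audit of some pairs certify about the others?

Becker et al. (2024) express the gap as a Wasserstein distance after a rank transformation. That transformation changes with the population being compared, so it gives no triangle inequality across different two-group populations. Passing through KS turns two gaps of size $\varepsilon$ into a bound of order $\sqrt\varepsilon$. We show that the sharp bound is $4\varepsilon$.

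The starting point is that the gap counts *inversions*, in the spirit of Kendall (1938). These are pairs of individuals whose scores and within-group percentiles are ordered in opposite ways. An inversion between A and C can be split at any intermediate percentile of B. This yields a metric after taking a square root, as is known for the Jensen–Shannon divergence (Endres & Schindelin, 2003). To our knowledge, the result is new both for the global fairness gap and for the classical Cramér–von Mises discrepancy (Lehmann, 1951).

Average guarantees belong to the theory of nonlinear spectral gaps and average distortion (Matoušek, 1997; Rabinovich, 2008; Naor, 2021). For a general squared metric on $k$ points, the embedding of Bourgain (1985) gives a spectral bound with an extra factor of $O(\log^2k)$, and expanders show that this factor is necessary. Naor (2021) obtains a factor logarithmic in the dimension for distances given by a norm, but the global fairness gap is not such a distance. We prove a bound whose extra factor is a universal constant.

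The paper makes two contributions.

- We prove that the square root of the gap is a metric, extend this to every exponent $p>0$, and characterize all attainable triples. This gives the exact certificate for any single pair of groups.
- We determine the average-case strength of every audit design up to a universal constant. KS is governed by flows, Wasserstein-1 by cuts, and global fairness by eigenvalues.

## 2 Global Fairness Between Many Groups

Let $s(X)$ be a score and $Z\in\{1,\dots,k\}$ a sensitive attribute. We assume that each $F_z(t):=\mathbb P(s(X)\le t\mid Z=z)$ belongs to the set $\mathcal C$ of continuous CDFs on $\mathbb R$. For $F\in\mathcal C$ and $0<a<1$, write $Q_F(a):=\inf\{t:F(t)\ge a\}$.

**The Gap Between Two Groups.** Consider two groups with score CDFs $F,G$ and proportions $\omega,1-\omega$. Their global fairness gap (Anonymous, 2027, Definition 3.2) is

$$\Delta(F,G):=\int|F-G|\,d\big(\omega F+(1-\omega)G\big).$$

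The function $F-G$ is continuous, has bounded variation, and vanishes at $\pm\infty$. By the chain rule,

$$\int\varphi(F-G)\,d(F-G)=0\quad\text{for every continuous }\varphi. \tag{1}$$

Hence the gap does not depend on $\omega$. It is the case $p=1$ of the symmetric quantity

$$\Delta_p(F,G):=\int|F-G|^p\,dG,\qquad p>0.$$

The case $p=2$ is the Cramér–von Mises discrepancy. Throughout, $q:=p+1$. With $k$ groups, we evaluate each pair on its own two-group population, so its gap does not depend on which other groups are present.

**Audit Designs.** An *audit design* is a random pair of groups $(I,J)$ with the same law as $(J,I)$, whose support is a connected graph on $\{1,\dots,k\}$. Let $\pi$ be the law of $I$, and let $I'$ be an independent copy of $I$. For a discrepancy $d$, the *audit constant* $\Gamma(d)$ is the least number such that

$$\mathbb E\,d(F_I,F_{I'})\le\Gamma(d)\;\mathbb E\,d(F_I,F_J)\qquad\text{for all }F_1,\dots,F_k\in\mathcal C.$$

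Its scalar counterpart $\Gamma_q$ is the least number such that

$$\mathbb E|f_I-f_{I'}|^q\le\Gamma_q\,\mathbb E|f_I-f_J|^q\qquad\text{for all }f\in\mathbb R^k. \tag{2}$$

The *spectral gap* of the design is $\gamma:=1-\lambda_2$, where $\lambda_2$ is the second largest eigenvalue of the matrix $\mathbb P(J=j\mid I=i)$. The variational formula for $\lambda_2$ gives $\Gamma_2=1/\gamma$.

## 3 Transitivity of Global Fairness

We first show that small gaps can accumulate quadratically, and then that they can accumulate no faster.

**A Motivating Example.** Suppose every group has the same distribution of merit, but a bonus reaches a different share of each group.

**Example 3.1.** *Let $U$ be uniform on $(0,1)$. For $\theta\in[0,1]$, let $L_\theta$ be the CDF of $U+\mathbf 1\{U>1-\theta\}$. Then*

$$\Delta_p(L_\theta,L_{\theta'})=|\theta-\theta'|^{q}/q.$$

Take six groups with $\theta=0,0.2,\dots,1$. Each neighboring pair has global fairness gap $0.02$, and the five gaps sum to $0.1$. Yet the last group outscores the first with probability one, and their gap is the maximum possible value $0.5$. With finer steps, the sum tends to zero. This collapse resembles the vanishing of geodesic distance on diffeomorphism groups (Michor & Mumford, 2005).

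**Inversions.** The following representation removes the pair-dependent weighting of thresholds.

**Definition 3.2** (Inversion set)**.** *For $F,G\in\mathcal C$, let*

$$S(F,G):=\{(a,b):0<a<b<1,\ Q_F(b)<Q_G(a)\}.$$

*Let $m_p$ be the measure on $\{0<a<b<1\}$ with density $p(b-a)^{p-1}$.*

**Theorem 3.3** (Inversion representation)**.** *For every $p>0$,*

$$\Delta_p(F,G)=m_p\big(S(F,G)\big)+m_p\big(S(G,F)\big).$$

For $p=1$, draw one person from each group independently. The global fairness gap is the probability that the person with the higher within-group percentile receives the lower score.

**The Metric.** All pairs of groups are now measured by the same $m_p$, which lets us compare them.

**Theorem 3.4** (Metric property)**.** *Let $p>0$ and $\rho_p:=(q\Delta_p)^{1/q}$.*

1. *$\rho_p$ is a metric on $\mathcal C$, and $\mathrm{KS}\le\rho_p\le1$. In particular,*
$$\sqrt{\Delta(F,H)}\le\sqrt{\Delta(F,G)}+\sqrt{\Delta(G,H)}.$$
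2. *Three numbers in $[0,1]$ are the pairwise $\rho_p$-distances of three score distributions if and only if they satisfy the triangle inequalities.*
3. *If $\kappa>1/q$, then $\Delta_p^\kappa$ is not within a constant factor of any metric on $\mathcal C$.*

The theorem settles what an audit implies about any one pair.

**Corollary 3.5** (Exact pairwise certificate)**.** *Suppose each edge $e$ of a connected graph on the groups has global fairness gap at most $\varepsilon_e$. Let $\ell$ be the shortest-path distance with edge lengths $\sqrt{\varepsilon_e}$. For each pair $i,j$, the largest possible value of $\Delta(F_i,F_j)$ is*

$$\min\{1/2,\ \ell(i,j)^2\}.$$

For example, if every group has gap at most $\varepsilon\le1/8$ to a reference group, then all pairwise gaps are at most $4\varepsilon$, and this value can occur.

## 4 Sparse Audits

Having settled individual pairs, we turn to the average over all pairs. Here the gap behaves like a squared Euclidean distance.

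**Theorem 4.1** (Spectral characterization)**.** *For every $k\ge2$ and every audit design,*

$$\frac1\gamma\le\Gamma(\Delta)\le\frac{576}{\gamma}.$$

*More generally, $\Gamma_q\le\Gamma(\Delta_p)\le24^{q}\,\Gamma_q$ for every $p\ge1$.*

A bounded-degree expander has $O(k)$ edges and a spectral gap bounded away from zero. Auditing its edges therefore certifies the average gap within a factor independent of $k$.

**Intersectional Groups.** Suppose $m$ binary attributes define $2^m$ equally weighted groups, and the auditor compares groups that differ in exactly one attribute. This design has $\gamma=2/m$. An average audited gap of $\varepsilon$ thus implies an average gap of at most $288\,m\varepsilon$ over all pairs.

The linear order is optimal, and it fails for the worst pair. If $2m^2\varepsilon\le1$, give group $z\in\{0,1\}^m$ the distribution $L_\theta$ with $\theta=\sqrt{2\varepsilon}\sum_iz_i$. Every audited gap is $\varepsilon$, the average gap is $m\varepsilon/2$, and the largest gap is $m^2\varepsilon$.

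**A Feature Map for the Gap.** Following the median-and-power argument of Matoušek (1997), one might center the CDFs at a median $M$ and map $F$ to $\sqrt{(F-M)_+}\in L^2(dM)$. This map is not Lipschitz for $\sqrt\Delta$. If $M$ is uniform on $[0,2]$ and $\eta\le1/4$, the squared distance between the images of $L_{1/2}$ and $L_{1/2-\eta}$ is at least

$$\int_0^{1/8}\big(\sqrt{y+\eta}-\sqrt y\big)^2dy\ge\frac{\eta^2}{4}\log\frac1{8\eta},$$

whereas their gap is $\eta^2/2$.

We remove the logarithm by dividing the disparity by an envelope that remembers large disparities nearby, in the manner of a Hardy–Littlewood maximal function. Rescale scores so that $M$ is uniform on $[0,1]$. For $r>0$ and $y\ge0$, set $\psi(r,y):=(2r-y)_+/\sqrt r$, and set $\psi(0,y):=0$. For $x\in[0,1]$, define

$$r_F(x):=(F(x)-x)_+,\qquad e_F(x):=\max_{0\le u\le x}\psi\big(r_F(u),x-u\big),\qquad \Psi_F(x):=\frac{r_F(x)}{e_F(x)^{2/q}},$$

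with $\Psi_F(x):=0$ when $r_F(x)=0$.

**Lemma 4.2** (Feature map)**.** *Let $p\ge1$, and let $F,G\in\mathcal C$ be CDFs of distributions on $[0,1]$. Then, in $L^q[0,1]$,*

$$\|\Psi_F\|_q^q\ge\frac18\int_0^1r_F^p\,dx,\qquad \|\Psi_F-\Psi_G\|_q\le\frac3{\sqrt2}\,\rho_p(F,G).$$

**Comparison with KS and Wasserstein Distances.** Perturb the uniform CDF by $n$ disjoint tents of equal width and small heights $v_1,\dots,v_n$. On these CDFs, KS is the $\ell_\infty$ distance between height vectors, and Wasserstein-1 is proportional to the $\ell_1$ distance. Up to scale, KS therefore realizes all finite metrics. Wasserstein-1, being itself an $L^1$ distance, realizes exactly the finite $\ell_1$ metrics.

By the classical dualities (Linial et al., 1995; Leighton & Rao, 1999), their audit constants are the reciprocals of the maximum concurrent flow and of the sparsest cut, respectively, with capacities $\mathbb P(I=i,J=j)$ and demands $\pi_i\pi_j$. Table 1 places Theorem 4.1 beside these facts.

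Table 1: Audit constants of the three score-level measures for $k$ equally weighted groups.

| Measure | Governed by | Cycle | Bounded-degree expander |
|---|---|---|---|
| KS | Concurrent flow | $\Theta(k)$ | $\Theta(\log k)$ |
| Wasserstein-1 | Sparsest cut | $\Theta(k)$ | $\Theta(1)$ |
| Global fairness | Spectral gap | $\Theta(k^2)$ | $\Theta(1)$ |

## 5 Conclusion

Global fairness is transitive on the square-root scale. This determines the exact certificate for each pair of groups, while the spectral gap determines the certificate for the average pair up to a universal constant. We have not determined the best constant in Theorem 4.1, and Corollary 3.5 can give better numerical bounds for small designs. Our results concern population demographic parity with continuous scores. They do not cover the equality-of-opportunity variant of Anonymous (2027), whose threshold weights also involve negatively labeled individuals.

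## A Proofs

For $\alpha,\beta\in[0,1]$, let $T(\alpha,\beta):=\{(a,b):\alpha<a<b<\beta\}$. Direct integration gives

$$m_p\big(T(\alpha,\beta)\big)=(\beta-\alpha)_+^q/q. \tag{3}$$

Since $Q_F(b)\le t$ exactly when $b\le F(t)$, for $0<a<b<1$ we have

$$(a,b)\in S(F,G)\iff G(t)<a<b\le F(t)\ \text{ for some }t. \tag{4}$$

In particular, $T(G(t),F(t))\subseteq S(F,G)$ for every $t$.

### A.1 Proofs Related to Section 3

*Proof of Theorem 3.3.* Fix $a\in(0,1)$ and let $b^*:=F(Q_G(a))$. If $Q_F(b)<Q_G(a)$, then $b\le b^*$. Conversely, if $b<b^*$, continuity gives $t<Q_G(a)$ with $F(t)\ge b$, so $Q_F(b)<Q_G(a)$. The section of $S(F,G)$ at $a$ is therefore $\{b:a<b<b^*\}$, up to one point. Since $G(Q_G(a))=a$,

$$m_p\big(S(F,G)\big)=\int_0^1\big(F(Q_G(a))-a\big)_+^p\,da=\int(F-G)_+^p\,dG.$$

Likewise $m_p(S(G,F))=\int(G-F)_+^p\,dF$, which equals $\int(G-F)_+^p\,dG$ by Eq. (1). Add the two identities. □

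*Proof of Example 3.1.* Consider quantile functions $Q_F(a)=a+n_F(a)$, where the *offset* $n_F$ is a nondecreasing, left-continuous, integer-valued step function. These describe continuous distributions. Since $0<b-a<1$,

$$(a,b)\in S(F,G)\iff n_F(b)<n_G(a). \tag{5}$$

If $n_F\le n_G$ pointwise, then $S(G,F)$ is empty.

The offset of $L_\theta$ is $\mathbf 1\{a>1-\theta\}$. For $\theta<\theta'$, Eq. (5) shows that $S(L_\theta,L_{\theta'})$ equals $T(1-\theta',1-\theta)$ up to a null set, and the reverse inversion set is empty. Apply Theorem 3.3 and Eq. (3). □

*Proof of Theorem 3.4.* **Part 1.** Symmetry follows from Theorem 3.3. Eqs. (3) and (4) give $\rho_p(F,G)\ge|F(t)-G(t)|$ for all $t$, so $\rho_p$ vanishes exactly when $F=G$. The sets $S(F,G)$ and $S(G,F)$ are disjoint, since a common point would give

$$Q_F(b)<Q_G(a)\le Q_G(b)<Q_F(a)\le Q_F(b).$$

Both lie in $T(0,1)$, so $\rho_p\le1$.

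For the triangle inequality, fix $\lambda\in(0,1)$. Given $(a,b)\in S(F,H)$, put $c:=\lambda a+(1-\lambda)b$. Either $Q_F(b)<Q_G(c)$, or $Q_G(c)\le Q_F(b)<Q_H(a)$. Thus

$$(c,b)\in S(F,G)\qquad\text{or}\qquad(a,c)\in S(G,H).$$

The injective linear map $(a,b)\mapsto(c,b)$ has Jacobian $\lambda$, and $b-c=\lambda(b-a)$. It therefore multiplies $m_p$ by $\lambda^p$. Similarly, $(a,b)\mapsto(a,c)$ multiplies $m_p$ by $(1-\lambda)^p$. Consequently,

$$m_p(S(F,H))\le\lambda^{-p}m_p(S(F,G))+(1-\lambda)^{-p}m_p(S(G,H)).$$

Exchange $F$ with $H$ and $\lambda$ with $1-\lambda$, and add the two inequalities. This gives

$$\Delta_p(F,H)\le\lambda^{-p}\Delta_p(F,G)+(1-\lambda)^{-p}\Delta_p(G,H).$$

Let $x:=\rho_p(F,G)$ and $y:=\rho_p(G,H)$. The claim is trivial if either vanishes. Otherwise take $\lambda=x/(x+y)$ to obtain

$$\rho_p(F,H)^q\le(x+y)^px+(x+y)^py=(x+y)^q.$$

**Part 2.** Necessity is Part 1. For sufficiency, label the numbers so that $x,y\le z\le\min\{1,x+y\}$. Then $0\le z-x\le y\le z$. Define offsets on four possibly empty blocks of $(0,1)$:

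| | $(0,z-x]$ | $(z-x,y]$ | $(y,z]$ | $(z,1)$ |
|---|---|---|---|---|
| $n_F$ | 0 | 1 | 1 | 5 |
| $n_G$ | 0 | 2 | 4 | 5 |
| $n_H$ | 3 | 3 | 4 | 5 |

By Eq. (5), up to null sets,

$$S(F,G)=T(z-x,z),\qquad S(G,H)=T(0,y),\qquad S(F,H)=T(0,z).$$

The reverse sets are empty because $n_F\le n_G\le n_H$. By Eq. (3), the three distances are $x,y,z$.

**Part 3.** By Example 3.1,

$$\sum_{j=1}^n\Delta_p(L_{(j-1)/n},L_{j/n})^\kappa=q^{-\kappa}n^{1-q\kappa}\longrightarrow0,$$

whereas $\Delta_p(L_0,L_1)^\kappa=q^{-\kappa}$. A metric within a constant factor of $\Delta_p^\kappa$ would violate the triangle inequality for large $n$. □

*Proof of Corollary 3.5.* The upper bound follows from Theorem 3.4. For attainment, take $F_z=L_{\theta_z}$ with $\theta_z:=\min\{1,\sqrt2\,\ell(i,z)\}$. Along an edge $e$, the parameter changes by at most $\sqrt{2\varepsilon_e}$, so every audited constraint holds by Example 3.1. Finally, $\Delta(F_i,F_j)=\theta_j^2/2$. □

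### A.2 Proofs Related to Section 4

*Proof of Lemma 4.2.* The function $\psi$ is continuous, nondecreasing in $r$, and nonincreasing in $y$, with $\psi(r,0)=2\sqrt r$. Hence $e_F$ is continuous, and

$$e_F^2\ge4r_F. \tag{6}$$

**Step 1: the lower bound.** Fix $\tau>0$ and suppose $e_F(x)^2>\tau$. Then some $u\le x$, with $r:=r_F(u)$, satisfies $2r-(x-u)>\sqrt{r\tau}$. This forces $r>\tau/4$, and hence $x-u<2(r-\tau/4)$.

Since $F$ is nondecreasing, $r_F>\tau/4$ on $[u,u+r-\tau/4)$. This interval lies in a component $(\alpha,\beta)$ of the open set $\{r_F>\tau/4\}\subset(0,1)$. It follows that

$$\alpha<x<u+2(\beta-u)<\alpha+2(\beta-\alpha).$$

Summing lengths over components gives $|\{e_F^2>\tau\}|\le2\,|\{4r_F>\tau\}|$. Integrating against $p\tau^{p-1}d\tau$ yields $\int e_F^{2p}\le2\cdot4^p\int r_F^p$. By Hölder's inequality,

$$\int r_F^p=\int\Psi_F^p\,e_F^{2p/q}\le\|\Psi_F\|_q^p\Big(2\cdot4^p\int r_F^p\Big)^{1/q}.$$

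Therefore $\int r_F^p\le4\cdot2^{1/p}\|\Psi_F\|_q^q\le8\|\Psi_F\|_q^q$.

**Step 2: a pointwise bound.** Replace $F(x)$ and $G(x)$ by their maxima with $x$ on $[0,1]$. This leaves the feature maps unchanged. It can only shrink the inversion sets: if $\max\{G(t),t\}<a<b\le\max\{F(t),t\}$, then $G(t)<a<b\le F(t)$, and Eq. (4) applies. We may thus assume $F(x),G(x)\ge x$, so that $r_F-r_G=F-G$.

Where $e_F(x)>0$, let $u(x)$ be the smallest maximizer in the definition of $e_F(x)$. It is lower semicontinuous, hence measurable. Put $R(x):=r_F(u(x))>0$. Then

$$e_F(x)^2\le4R(x),\qquad0\le x-u(x)<2R(x). \tag{7}$$

Define

$$A_{F,G}(x):=\frac{(F-G)_+(x)}{e_F(x)^{2/q}},\qquad B_{F,G}(x):=\frac{(F-G)_+(u(x))}{(4R(x))^{1/q}},$$

with both equal to zero where $e_F(x)=0$. Define $A_{G,F}$ and $B_{G,F}$ symmetrically. We claim that

$$|\Psi_F-\Psi_G|\le\max\{A_{F,G},A_{G,F}\}+\max\{B_{F,G},B_{G,F}\}. \tag{8}$$

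Fix $x$, assume by symmetry that $e_F\ge e_G$ there, and let $\sigma:=2/q\le1$. If $e_G=0$, then $r_G=0$ and the left side of Eq. (8) equals $A_{F,G}$. Otherwise,

$$\Psi_F-\Psi_G=(F-G)e_F^{-\sigma}-r_G\big(e_G^{-\sigma}-e_F^{-\sigma}\big).$$

The first term has absolute value at most $\max\{A_{F,G},A_{G,F}\}$. For the second, put $\zeta:=e_G/e_F\in(0,1]$. Eq. (6) and $\zeta^\sigma\ge\zeta$ give

$$0\le r_G\big(e_G^{-\sigma}-e_F^{-\sigma}\big)\le\tfrac14e_F^{2-\sigma}\zeta^{2-\sigma}(1-\zeta^\sigma)\le\tfrac14e_F^{1-\sigma}(e_F-e_G). \tag{9}$$

For $0\le r'<r$, we have $\psi(r',y)\ge(2r'-y)_+/\sqrt r$. Together with monotonicity, this shows that $\psi(r,y)-\psi(r',y)\le2(r-r')_+/\sqrt r$ for all $r>0$ and $r'\ge0$. Using $u(x)$ as a candidate in the maximum defining $e_G(x)$, we get

$$e_F(x)-e_G(x)\le\frac{2(F-G)_+(u(x))}{\sqrt{R(x)}}.$$

Since $e_F\le2\sqrt R$, the right side of Eq. (9) is at most $B_{F,G}(x)$. This proves Eq. (8).

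**Step 3: two packing estimates.** For $b\in(0,1)$, let

$$V_b:=\{u\in[0,1]:u\le b\le F(u)\},\qquad X_b:=\{x:e_F(x)>0,\ u(x)\in V_b\}.$$

We show that

$$\int_{V_b}\frac{dx}{e_F(x)^2}\le\frac12,\qquad\int_{X_b}\frac{dx}{4R(x)}\le2. \tag{10}$$

We have $V_b=[b-h,b]$, where $b-h=Q_F(b)$ and $r_F(b-h)=h$. If $h=0$, then $V_b$ is a point and $X_b$ is empty. Otherwise, for $0\le y\le h$,

$$e_F(b-y)\ge\psi(h,h-y)=(h+y)/\sqrt h.$$

The first integral is thus at most $\int_0^hh(h+y)^{-2}dy=1/2$.

Points of $X_b$ with $x\le b$ belong to $V_b$. By Eq. (7), they contribute at most $1/2$ to the second integral.

For the remaining points, let $K:=\max_{V_b}r_F$, attained at $u_0$. Then $b-u_0\le F(u_0)-u_0=K$. If $x=b+y\in X_b$ with $y>0$, Eq. (7) gives $y<2R(x)\le2K$. Using $u_0$ as a candidate for $e_F(x)$ also gives

$$4R(x)\ge e_F(x)^2\ge\psi(K,K+y)^2=(K-y)_+^2/K.$$

These points therefore contribute at most

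$$\int_0^{K/4}\frac{K\,dy}{(K-y)^2}+\int_{K/4}^{2K}\frac{dy}{2y}=\frac13+\frac{\ln8}2<\frac32.$$

This proves Eq. (10).

**Step 4: integrating over inversions.** Write $T_u:=T(G(u),F(u))\subseteq S(F,G)$. By Eq. (3), $(F-G)_+(u)^q=q\,m_p(T_u)$. If $(a,b)\in T_u$, then $u\le G(u)<b<F(u)$, so $u\in V_b$. Tonelli's theorem and Eq. (10) now give

$$\int A_{F,G}^q\le q\int_{S(F,G)}\int_{V_b}\frac{dx}{e_F(x)^2}\,dm_p(a,b)\le\frac q2\,m_p(S(F,G)),$$

$$\int B_{F,G}^q\le q\int_{S(F,G)}\int_{X_b}\frac{dx}{4R(x)}\,dm_p(a,b)\le2q\,m_p(S(F,G)).$$

Add the symmetric estimates and use Theorem 3.3. The two maxima in Eq. (8) then have $L^q$ norms at most $2^{-1/q}\rho_p(F,G)$ and $2^{1/q}\rho_p(F,G)$. Since $q\ge2$, we have $2^{-1/q}+2^{1/q}\le3/\sqrt2$, and Minkowski's inequality completes the proof. □

*Proof of Theorem 4.1.* **Lower bound.** Eq. (2) is invariant under affine changes of $f$, so it suffices to consider $f\in[0,1]^k$. Setting $F_z=L_{f_z}$ gives $\Delta_p(F_i,F_j)=|f_i-f_j|^q/q$. Hence $\Gamma(\Delta_p)\ge\Gamma_q$.

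**Upper bound.** Replace each $F_z$ by $(1-\eta)F_z+\eta\Phi$, where $\Phi$ is the Gaussian CDF. This changes $\Delta_p(F_i,F_j)$ to

$$(1-\eta)^p\Big[(1-\eta)\Delta_p(F_i,F_j)+\eta\int|F_i-F_j|^p\,d\Phi\Big],$$

which converges to the original value as $\eta\to0$. We may therefore assume that every $F_z$ is strictly increasing.

Define the pointwise median

$$M(t):=\min_{D:\,\pi(D)\ge1/2}\ \max_{z\in D}F_z(t),$$

where $D$ ranges over sets of groups. It is a continuous, strictly increasing CDF. For every $t$, both $\mathbb P(F_I(t)\le M(t))$ and $\mathbb P(F_I(t)\ge M(t))$ are at least $1/2$. The change of variable $x=M(t)$ preserves $\Delta_p$, so we may assume that all distributions are on $[0,1]$ and that $M(x)=x$.

Fix $x$ and let $f_z:=\Psi_{F_z}(x)\ge0$. Then $\mathbb P(f_I=0)\ge1/2$. Keeping only the outcomes in which exactly one of $f_I,f_{I'}$ vanishes gives

$$\mathbb E|f_I-f_{I'}|^q\ge2\,\mathbb P(f_I=0)\,\mathbb Ef_I^q\ge\mathbb Ef_I^q.$$

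Apply Eq. (2), integrate over $x$, and use both parts of Lemma 4.2:

$$\begin{aligned}\mathbb E\int_0^1(F_I(x)-x)_+^p\,dx&\le8\,\mathbb E\|\Psi_{F_I}\|_q^q\\&\le8\,\Gamma_q\,\mathbb E\|\Psi_{F_I}-\Psi_{F_J}\|_q^q\\&\le8q\,(3/\sqrt2)^q\,\Gamma_q\,\mathbb E\,\Delta_p(F_I,F_J).\end{aligned}$$

The reflection $F(x)\mapsto1-F(1-x)$ preserves $\Delta_p$ and the median property. The same bound therefore holds for $\mathbb E\int_0^1(x-F_I(x))_+^p\,dx$. The two left sides sum to $\mathbb E\,\Delta_p(F_I,M)$.

Finally, Theorem 3.4 and the inequality $(a+b)^q\le2^{q-1}(a^q+b^q)$ give

$$\mathbb E\,\Delta_p(F_I,F_{I'})\le2^q\,\mathbb E\,\Delta_p(F_I,M)\le16q\,(3\sqrt2)^q\,\Gamma_q\,\mathbb E\,\Delta_p(F_I,F_J).$$

Since $16q\le(4\sqrt2)^q$ for $q\ge2$, we conclude that $\Gamma(\Delta_p)\le24^q\,\Gamma_q$. For $p=1$, this reads $\Gamma(\Delta)\le576/\gamma$. □
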